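# NEWTON'S METHOD FOR LIPSCHITZ EQUATIONS: EXAMPLES WITHOUT A GOOD RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb R^n\to\mathbb R^n$ be a Lipschitz gradient map with $I\le Df\le\kappa I$ almost everywhere. We ask whether the undamped Newton method for $f(x)=\lambda$ must behave well for at least one $\lambda$. For $n\ge2$ and $\kappa>2$ we construct an $f$ such that, for every $\lambda$ and almost every starting point, the iterates are points of Fréchet differentiability and are dense in $\mathbb R^n$. For all $n$ and all $\kappa>1$ we determine the supremum of the root convergence factors that one map can enforce for every $\lambda$ and almost every starting point. It equals $\kappa-1$ if $n\ge2$, and $1-1/\kappa$ if $n=1$.

**Keywords**

Newton's method, Lipschitz equations, strong convexity, convergence factor, dense orbits, Riesz products

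## 0. Introduction

For $\kappa>1$, let $\mathcal G_\kappa$ be the class of Lipschitz maps $f=\nabla\varphi:\mathbb R^n\to\mathbb R^n$ with $I\le Df\le\kappa I$ almost everywhere. Each equation

$$f(x)=\lambda$$

has a unique solution $z$, the minimizer of the strongly convex function $\varphi-\langle\lambda,\cdot\rangle$. All matrices in the Clarke Jacobians $\partial f(x)$ are invertible. We study the classical iteration.

**ALG N.** Choose $x^0$ and put $x^{k+1}=x^k-Df(x^k)^{-1}(f(x^k)-\lambda)$.

We call ALG N *well defined* if $f$ is Fréchet differentiable at every $x^k$. Its root convergence factor is

$$R(\lambda,x^0)=\limsup_{k\to\infty}|x^k-z|^{1/k}.$$

B. Kummer (1988, section 2.3) constructed an increasing bi-Lipschitz real function for which ALG N, with $\lambda=0$, fails to converge from almost every starting point. He also observed that every other right-hand side is harmless in his example: the equation is then solved locally in one step. Since a Lipschitz map is differentiable almost everywhere, one may hope that bad right-hand sides are always exceptional. We show that there need not be a single good one. Put

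$$q_1(\kappa)=1-1/\kappa,\qquad q_n(\kappa)=\kappa-1\quad(n\ge2).$$

**I.** If $n\ge2$ and $\kappa>2$, there is $f\in\mathcal G_\kappa$ such that, for every $\lambda$ and almost every $x^0$, ALG N is well defined and its iterates are dense in $\mathbb R^n$. This is impossible if $n=1$ or $\kappa\le2$.

**II.** If $0<q<q_n(\kappa)$, there is $f\in\mathcal G_\kappa$ such that, for every $\lambda$ and almost every $x^0$, ALG N is well defined and $R(\lambda,x^0)\ge q$. This is impossible if $q>q_n(\kappa)$.

The null set of starting points may depend on $\lambda$. For $\kappa<2$, the number $\kappa-1$ is the linear factor $c\bar l$ that Kummer's Theorem 1 yields for this class. So, for $n\ge 2$, no choice of the right-hand side improves that bound.

Some comments on earlier work are in order. Local superlinear convergence at a regular zero holds under Kummer's condition (2.1). This covers semismooth maps (L. Qi and J. Sun 1993), hence locally Lipschitz tame maps (J. Bolte, A. Daniilidis and A. Lewis 2009). The counterexamples known to me treat one fixed equation; see P. Fusek, D. Klatte and B. Kummer (2002) for a collection of Lipschitz examples. F. Jarre and Ph. Toint (2016) and J. Dudák and T. H. Steele (2024) study failure for continuously differentiable equations, whose regular zeros remain attracting. Large Clarke subdifferentials (J. Borwein and X. Wang 2000) allow pathological selections in the subgradient method (A. Daniilidis and D. Drusvyatskiy 2020). In ALG N nothing is selected, and the one matrix $Df(x)$ has to serve all $\lambda$.

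This last point is the main difficulty, and we meet it as follows. After a step from a region where $f$ equals one of finitely many affine maps $L_i$, the new iterate $x$ determines $\lambda$ up to the candidates $L_i(x)$. A small change of $Df(x)$ then sends the candidates simultaneously into tiny balls, each carrying a derivative suited to its candidate. Several tools are classical: prescribing gradients through fast oscillations (compare G. Alberti 1991), the bounded mean oscillation of $\log|x|$ (F. John and L. Nirenberg 1961), and lacunary Riesz products (A. Zygmund 1959).

Section 1 proves a general theorem which turns sequences with freely chosen matrices into behaviour of ALG N. Section 2 derives I and II. Section 3 comments on their scope.

*Notations.* $S$ is the space of symmetric matrices with the spectral norm. For a set, $|\cdot|$ is Lebesgue measure. $[F]$ is the supremum over all balls of the mean oscillation of $F$. For $f\in\mathcal G_\kappa$ we often use

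$$f(x)-f(y)=\bar A(x-y)\quad\text{for some }\bar A\in S,\ I\le\bar A\le\kappa I. \tag{0.1}$$

## 1. Basic results

Fix $0<\alpha<(\kappa-1)/2$ and $\gamma>0$. Put $\kappa_0=\kappa-\alpha/2$ and

$$U=\{A\in S: I<A<\kappa I,\ \|A\|>\kappa-\alpha\}\quad(n\ge2),$$
$$U=(1,1+\alpha)\cup(\kappa-\alpha,\kappa)\quad(n=1).$$

For $0<\beta\le\alpha/4$, let $U_\beta$ consist of the matrices at distance more than $\beta$ from $S\setminus U$. Let $\mathcal F_\beta$ consist of all $g\in\mathcal G_\kappa$ with these properties:

- $g(x)=\kappa_0x$ outside a bounded set, and $Dg$ ranges in a compact subset of $U_\beta$.
- If $n\ge2$, then $g\in C^\infty$ and $[Dg]<\gamma$. We put $\Sigma(g)=\emptyset$.
- If $n=1$, then $g$ is piecewise $C^\infty$ with a finite set $\Sigma(g)$ of break points.

Put $\mathcal F=\bigcup_\beta\mathcal F_\beta$. A *$\beta$-path* for $(g,\lambda)$ is a sequence $u^0,\dots,u^K$, $K\ge1$, such that, for $k<K$, we have $g(u^k)\ne\lambda$ and $u^{k+1}\in\Omega(u^k,\lambda)$, where

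$$\Omega(x,\lambda)=\{x-B^{-1}(g(x)-\lambda):B\in U_\beta\}.$$

For $r\neq0$ the map $B\mapsto B^{-1}r$ is a submersion. Hence, if $g(x)\ne\lambda$, the relation $u\in\Omega(x,\lambda)$ survives small changes of $u$, $x$, $\lambda$ and uniformly small changes of $g$.

A *target* is a sequence $W=(W_k)$ of open subsets of $\mathbb R^n\times\mathbb R^n$. It is *attainable* if there is $\beta_0>0$ with the following property. Whenever $\beta\le\beta_0$, $g\in\mathcal F_\beta$, $g(x)\ne\lambda$ and $N\in\mathbb N$, some $\beta$-path with $u^0=x$ satisfies

$$(u^K,g(u^K)-\lambda)\in W_K\cap\dots\cap W_{K+N}. \tag{1.1}$$

We shall make ALG N hit attainable targets. The first tool changes a derivative on a very small set.

**Proposition 1.** Let $A,B\in U_\beta$ and $0<d<1/4$. There is a gradient map $b$, supported in $\{|x|\le d\}$, such that $A+Db$ ranges in a compact subset of $U_\beta$ and equals $B$ near $0$. For $n\ge2$ it is smooth and $[Db]\le d$. For $n=1$ it is continuous and piecewise linear.

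*Proof.* For $n\ge2$ the open set $U_\beta$ is star-shaped about $\kappa_0I$. Take a smooth curve $P$ in $U_\beta$ with $P(t)=B$ for $t\le-2$ and $P(t)=A$ for $t\ge-1$. Let $b$ be the gradient of

$$\tfrac12\langle x,(P(M^{-1}\log|x|)-A)x\rangle .$$

Then $A+Db=P(M^{-1}\log|x|)+O(1/M)$ uniformly. Since $P$ is Lipschitz and $[\log|x|]<\infty$, we have $[Db]=O(1/M)$. Take $M$ large.

For $n=1$, take the odd function that has slope $B-A$ on $[0,s]$ and returns linearly to zero on $[s,d]$, with $s$ small. ∎

We call $rb((x-c)/r)$ a *bump from $A$ to $B$*. Its *cell* is the closed ball of radius $r\le 1$ about $c$. Its *half cell* is the concentric open ball of radius $r/2$. A finite sum $\Delta$ of bumps with disjoint cells satisfies

$$|\Delta|\le\kappa d,\qquad |\Delta(y)-\Delta(x)|\le2\kappa d|y-x|,\qquad [D\Delta]\le c_n\kappa d. \tag{1.2}$$

Here $x$ lies outside the cells, $y$ is arbitrary, and the last bound is for $n\ge2$. The first two bounds follow from $\|D\Delta\|\le\kappa$. For the last, consider a ball of radius $s$. If it meets the support of a bump with $r>4s$, it lies in that cell, and Proposition 1 applies. Otherwise the relevant cells lie in the concentric ball of radius $6s$, and their supports fill at most the fraction $d^n$ of that ball.

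Next we arrange bumps so that one suitable first step makes ALG N follow a whole path. Fix an attainable $W$ and a number $N$. For a map $g$ with a given system of cells, call $B$ *winning at $(x,\lambda)$* if the following holds for some $K\ge1$. The point $u^1=x-B^{-1}(g(x)-\lambda)$ and its successors $u^2,\dots,u^K$ under ALG N satisfy (1.1), and $u^1,\dots,u^{K-1}$ lie in half cells and outside $\Sigma(g)$. This is an open condition on $(x,\lambda,B)$. It also survives uniformly small changes of $g$ outside the cells.

**Proposition 2.** Let $\beta\le\beta_0$, $g\in\mathcal F_\beta$, $0<d<1/4$, and let $C$ be a compact set of pairs $(x,\lambda)$ with $g(x)\ne\lambda$. Let finitely many affine bijections $\Phi$ be given, each with exactly one fixed point. One can add finitely many bumps with disjoint cells to $g$, keeping the derivative in a compact subset of $U_\beta$, so that each pair in $C$ has a winning matrix in $U_\beta$. The union $Z$ of the cells can be taken of arbitrarily small volume, with $Z\cap\Phi(Z)=\emptyset$ for all $\Phi$.

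*Proof.* A *task* $(C',V,K)$ consists of an open set $V$ and a compact set $C'$ of pairs, each of which starts a $\beta$-path for $g$ of length $K$ with $(u^K,g(u^K)-\lambda)\in V$. It is *solved* if each of its pairs has a winning matrix in $U_\beta$ with this $K$, and with $V$ on the right of (1.1). By attainability and compactness, $C$ splits into finitely many tasks.

We solve any finite list of tasks, with arbitrarily small $|Z|$, by induction on the largest $K$. Small $|Z|$ implies a uniformly small change of $g$. So tasks with $K=1$ need no bumps and remain solved.

Split each task with $K>1$ into finitely many compact pieces $C''$ of the following kind. If $\Lambda''$ is the projection of $C''$ to the $\lambda$-space, there is a closed ball $D$ such that

- $D\subset\Omega(x,\lambda)$ for all $(x,\lambda)\in C''$, and
- $(D\times\Lambda'',V,K-1)$ is a task.

The inclusions survive small changes of $g$. Solve the new tasks with $|Z|$ so small that every $D$ has an open subset missing $\Sigma(g)$, $Z$ and all $\Phi^{\pm1}(Z)$. In these subsets choose distinct points $c_D$ such that no $\Phi$ maps any of them to any of them. Small neighbourhoods of these points can be added to $Z$ without violating $Z\cap\Phi(Z)=\emptyset$.

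By compactness there are finitely many matrices $B$ such that, for each $\lambda\in\Lambda''$, one of them wins the new task at $(u,\lambda)$ for all $u$ near $c_D$. This remains so after small changes of the map outside $Z$. For each such $B$, take its own centre $u\in D$ near $c_D$, and add a bump from $Dg(u)$ to $B$ with a sufficiently small cell. From $(x,\lambda)\in C''$, some matrix in $U_\beta$ leads to the appropriate centre. There ALG N uses $B$, so the old task is solved. ∎

The third tool replaces a random iteration by ALG N. Let $\chi\in C_c^\infty((0,1)^n)$. For $E\in S$, let $\psi_E$ be the $\mathbb Z^n$-periodic extension of $\frac12\chi(y)\langle y,Ey\rangle$. Fix $c_\chi\ge1$ with $\|D^2\psi_E\|\le c_\chi\|E\|$.

Let $g\in\mathcal F_\beta$. Let $\mu_x$ be probability measures on $\{\|E\|\le e\}$, weakly continuous in $x\notin\Sigma(g)$, where $c_\chi e<d\le\beta/2$. Consider

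$$x^{k+1}=x^k-\big(Dg(x^k)+D^2\psi_E(y)\big)^{-1}(g(x^k)-\lambda). \tag{1.3}$$

In each step $E$ is drawn from $\mu_{x^k}$, and $y$ is drawn independently and uniformly from $[0,1]^n$. The point $x^0$ is uniform on a cube. An *open event* is a finite union of events $\{(\lambda,x^0,\dots,x^k)\in O\}$, where $O$ is open and requires $x^0,\dots,x^{k-1}\notin\Sigma(g)$.

**Proposition 3.** (i) The probability of an open event is lower semicontinuous in $\lambda$.

(ii) Suppose finitely many strict lower bounds for probabilities of open events hold for all $\lambda$ in a compact set $\Lambda$. The starting cubes may differ. Then, for each $\sigma>0$, there is $\psi\in C_c^\infty$ with $|\nabla\psi|\le\sigma$ and $\|D^2\psi\|\le d$ such that the same bounds hold for ALG N applied to $g+\nabla\psi$.

*Proof.* If $\Sigma(g)=\emptyset$, the transition law is weakly continuous in $(x,\lambda)$, which gives (i). In general, strengthen the requirement $x^i\notin\Sigma(g)$ to $\operatorname{dist}(x^i,\Sigma(g))>\rho$. The probability of this smaller event is unchanged if we smooth $g$ and interpolate $\mu_x$ close to $\Sigma(g)$, keeping the slopes in $(1+\beta,\kappa-\beta)$. As $\rho\downarrow0$, it increases to the original probability. This proves (i). By compactness of $\Lambda$, one $\rho$ preserves all the bounds in (ii). So we may assume that $g$ is smooth and $\mu_x$ is continuous.

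Fix a closed ball $Y$ whose interior contains all iterates that can occur in the finitely many steps concerned. We make two approximations. In each, the laws of the trajectories converge weakly along every convergent sequence of parameters $\lambda$. By the portmanteau theorem and compactness, each therefore eventually preserves the strict bounds on all of $\Lambda$.

*First approximation.* Uniformly on $Y$, approximate $\mu_x$ weakly by $\sum_{s=1}^m\pi_s(x)\delta_{E_s}$ with smooth weights. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. For $j=1,\dots,M^n$ put

$$E^j(x)=E_1+\sum_{s<m}(E_{s+1}-E_s)\,\zeta\Big(j-M^n\sum_{t\le s}\pi_t(x)\Big).$$

These are convex combinations of the $E_s$, and $E_s$ itself occurs with frequency $\pi_s(x)+O(M^{-n})$. Divide the unit cube into $M^n$ equal subcubes, and put $\Psi(x,y)=M^{-2}\psi_{E^j(x)}(My)$ on the $j$-th one. For large $M$, the law of $D_y^2\Psi(x,y)$ is uniformly close to that of the perturbation in (1.3), and $\|D_y^2\Psi\|<d$. Both facts remain true when we replace $\Psi$ by a Fejér mean in $y$ of high order.

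Put $J=Dg(x)+D_y^2\Psi(x,y)$. We also need

$$\det D_y^3\Psi(x,y)[J^{-1}r]\ne0\quad\text{for almost all }y,\text{ whenever }x\in Y,\ r\ne0. \tag{1.4}$$

For a unit vector $w$, the cubic $c(y)=\langle w,y\rangle|y|^2$ has $D^3c[w]=2I+4ww^T$. Hence there are finitely many cubics $c_i$ such that $\max_i|\det D^3c_i[w]|$ is bounded away from zero on the unit sphere. Take a trigonometric polynomial $\Theta$ with $D^2\Theta(y_i)=0$ and $D^3\Theta(y_i)=D^3c_i$ at distinct points $y_i$ of the torus. Add $tL^{-2}\Theta(Ly)$ to $\Psi$, with $t>0$ small and then the integer $L$ large.

At $y=y_i/L$ the third derivative is $tL\,D^3c_i+O(1)$, while $J$ tends to a limit independent of $i$. So, uniformly in $x\in Y$ and $|r|=1$, the determinant in (1.4) is nonzero at one of these points. It is analytic in $y$, and (1.4) follows. We have arrived at the random iteration

$$x^{k+1}=G(x^k,y),\qquad G(x,y)=x-J^{-1}(g(x)-\lambda).$$

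Since $D_yG=J^{-1}D_y^3\Psi[J^{-1}(g(x)-\lambda)]$, this derivative is invertible for almost all $y$ unless $g(x)=\lambda$.

*Second approximation.* Let $\psi(x)=h^2\Psi(x,x/h)$, multiplied by a fixed cutoff equal to one near $Y$. For small $h$ it satisfies the required estimates. Let $h\to0$ and $\lambda_h\to\lambda$, and let $N_h$ be the Newton map of $g+\nabla\psi-\lambda_h$. We claim that, for each absolutely continuous finite measure $\nu$ on $Y$,

$$(N_h)_\#\nu\to\int G(x,\cdot)_\#(dy)\,\nu(dx)\quad\text{in total variation}. \tag{1.5}$$

By approximation we may assume that $\nu$ has a continuous density $p$ supported in $Y$. With $x_h=h\lfloor x/h\rfloor$, the left side is the integral over $x$ of the images of $p(x_h+hy)\,dy$ under the maps $y\mapsto N_h(x_h+hy)$. These maps converge in $C^1([0,1]^n)$ to $G(x,\cdot)$. If $g(x)\neq\lambda$, then all but an arbitrarily small part of the unit cube is covered by finitely many disjoint balls on which they, and their limit, are diffeomorphisms for small $h$. The change of variables formula gives convergence of the image measures in total variation. Dominated convergence in $x$ proves (1.5).

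Taking images does not increase total variation distances. We may therefore iterate (1.5), multiplying by a bounded continuous function $w_k$ after step $k$. Thus the expectations of $\prod_kw_k(x^k)$ converge, which is the required weak convergence. ∎

We now combine the three tools.

**Proposition 4.** Let $W$ be attainable, $g\in\mathcal F$, $\Lambda$ compact, $T\in\mathbb N$ and $0<\delta<1$. Let finitely many cubes be given. There are $g'=g+\Delta\in\mathcal F$, a compact set $Z\supset\Sigma(g')$, and numbers $T'>T$ and $\rho>0$ such that

(a) $|\Delta|\le\delta$, and $|\Delta(y)-\Delta(x)|\le\delta|y-x|$ for all $x\notin Z$ and all $y$.

Moreover, for every $\lambda\in\Lambda$ and for $x^0$ uniform on any of the cubes, ALG N for $g'$ has these properties.

(b) With probability $>1-\delta$, the points $x^0,\dots,x^T$ have distance $>\rho$ from $Z$.

(c) With probability $>1/5$, there is $k\in(T,T']$ such that $x^0,\dots,x^{k-1}$ have distance $>\rho$ from $\Sigma(g')$, and $W_k$ contains the closed $\rho$-ball about $(x^k,g'(x^k)-\lambda)$.

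*Proof.* **Step 1: constants.** Fix $\beta\le\beta_0$ with $g\in\mathcal F_\beta$. We shall add four perturbations. Two are bounded by $d$ together with their derivatives, and two satisfy (1.2). Choose $d\le\beta/4$ so small that this yields (a), when $Z$ contains all cells, and preserves the bound $\gamma$ on the mean oscillation.

Put $\varepsilon=\delta/1000$ and $\theta=\varepsilon/(T+1)$. Choose $N>T+2$ with $(1-\theta)^{N-1}<\varepsilon$. Let $\chi$ equal one on an open set of measure $>1-\varepsilon/N$. Let $d\xi$ be the uniform probability on $\Xi=\{\xi\in S:\|\xi\|\le\eta\}$, where $\eta>0$ is so small that

$$\|(A^{-1}+\xi)^{-1}-A\|\le d/(2c_\chi)\qquad(A\in U,\ \xi\in\Xi).$$

A *uniform step with residual $r\neq 0$* leads from $x$ to $x-(A^{-1}+\xi)r$. Its law has a density bounded by $c_n(\eta|r|)^{-n}$, whatever $x$ and $A$ are.

Let $X$ be a cube containing every point that can be reached from the starting cubes in at most $N$ steps, with $\lambda\in\Lambda$, matrices $\ge I$ and maps within distance one of $g$. By the density bound there are $\tau_0\ge\dots\ge\tau_N>0$ and $v>0$ such that each of the following has probability at most $\varepsilon/N$:

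- $x^0$ lies in a given ball of radius $2\tau_0$;
- a uniform step with $|r|\ge\tau_k$ ends in a given ball of radius $2\tau_{k+1}$;
- $x^0$, or the end of a uniform step with $|r|\ge\tau_N$, lies in a given set of volume $\le4v$.

**Step 2: affine pieces.** Subdivide $X$ into small cubes, and discard those meeting $\Sigma(g)$. On each remaining cube, use a rescaled fixed cutoff to replace the potential of $g$ by its quadratic Taylor polynomial near a large concentric subcube. The change tends to zero in $C^2$ with the mesh. We obtain $g_1\in\mathcal F_\beta$ and disjoint cubes $P_1,\dots,P_m$ such that $g_1$ equals an affine map $L_i$ near $P_i$, and

$$\Big|X\setminus\bigcup P_i\Big|\le v,\qquad |P_i|\le v/(5+\operatorname{card}\Sigma(g)).$$

Perturb the polynomials slightly so that all $DL_i-DL_j$, $i\ne j$, are invertible. Then $L_i$ and $L_j$ agree at exactly one point. By perturbing the constant terms of the $L_i$, make the common values at these points different for different pairs $\{i,j\}$.

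Put $p_i(\lambda)=L_i^{-1}(\lambda)$. For each $\lambda$, at most one pair of these points coincides. By compactness there is $\tau>0$ such that, for every $\lambda\in\Lambda$, all but at most two of them have distance $\ge4\tau$ from all the others. For $i\neq j$, the map $\Phi_{ij}=L_j^{-1}L_i$ sends $p_i(\lambda)$ to $p_j(\lambda)$ and has exactly one fixed point.

**Step 3: winning matrices.** Choose $\tau'>0$ and $0<v'\le v$ so that a uniform step with $|r|\ge\tau$ hits the union of a given ball of radius $\tau'$ and a given set of volume $2v'$ with probability at most $\varepsilon$. Apply Proposition 2 to $g_1$, the $\Phi_{ij}$ and

$$C=\{(x,\lambda)\in X\times\Lambda:|g_1(x)-\lambda|\ge\tau'\}.$$

This gives a map $g_2$ and a union of cells $Z_1$ with $|Z_1|\le v'$.

By compactness there are finitely many $B_s\in U_\beta$, continuous compactly supported functions $\pi_s\ge0$, and numbers $K_0$, $\rho_1>0$ with two properties. First, $\sum\pi_s\le1$, with equality on $C$. Second, if $\pi_s(x,\lambda)>0$, then every matrix within $\rho_1$ of $B_s$ wins at $(x,\lambda)$ with $K\le K_0$. This holds for every map that is within $\rho_1$ of $g_2$ and equals $g_2$ on $Z_1$.

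**Step 4: periodic bumps.** Choose $0<\tau''\le\tau$ so that $m$ balls of radius $\tau''$ have total volume at most $v$. From a fine grid of mesh $1/M$, take finitely many open cubes $Q_1,Q_2,\dots$ whose closures miss $Z_1\cup\Sigma(g_2)$, with

$$\Big|X\setminus\bigcup Q_l\Big|\le2v',\qquad\operatorname{diam}Q_l<\tau''/\kappa.$$

We also require that, on $Q_l$, the derivative $Dg_2$ differs from one of its values $A_l$ by less than $\min(\rho_1,\beta)/2$.

In the open unit cube choose disjoint cells, one for each $s$, of total volume less than $\varepsilon/N$. Let $b_l$ be the periodic map that has a bump from $A_l$ to $B_s$ in the $s$-th cell. For a large multiple $\omega$ of $M$, put

$$g_3(x)=g_2(x)+\omega^{-l}b_l(\omega^lx)\quad(x\in Q_l),$$

and $g_3=g_2$ elsewhere. Let $Z_2$ be the union of the new cells. Then $g_3\in\mathcal F_{\beta/2}$, and $g_3\to g_2$ uniformly as $\omega\to\infty$.

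Fix continuous periodic functions $h_{ls}\ge0$ of mean one, supported in an open part of the $s$-th half cell on which $A_l+Db_l=B_s$ and which contains no break point. Fix also a continuous periodic $h_0\ge0$ of mean at most $\varepsilon/N$, with $h_0\ge1$ near the cells.

If $n=1$, shift each new bump by a tiny generic amount, so that no $\Phi_{ij}$ maps a new break point to a new break point. This is possible because the slopes of the $\Phi_{ij}$ differ from one. Small shifts preserve the stated properties of $h_{ls}$ and $h_0$.

For $\lambda\in\Lambda$ put $z_2=g_2^{-1}(\lambda)$. Call $i$ *good* if $p_i(\lambda)$

- has distance $\ge4\tau$ from the other $p_j(\lambda)$,
- has distance $\ge2\tau$ from $z_2$, and
- lies outside $Z_1\cup\Sigma(g_3)$.

The first condition excludes at most two indices. The point $z_2$, the set $Z_1$, the set of new break points, and each point of $\Sigma(g)$ exclude at most one more apiece. So the cubes $P_i$ with $i$ not good have total volume at most $v$.

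Let $D_k$ be the union of the ball of radius $2\tau_k$ about $z_2$ with the set

$$\Big(X\setminus\bigcup_{i\text{ good}}P_i\Big)\cup Z_1\cup\bigcup_i\{x:|x-p_i(\lambda)|<\tau''\},$$

which has volume at most $4v$. Call $x\in X$ *$k$-regular* if $x\notin D_k\cup Z_2$. For large $\omega$, at such a point,

$$g_3=L_i\text{ near }x\text{ for a good }i,\qquad|g_3(x)-\lambda|\ge\tau_k,\qquad|\lambda-L_j(x)|\ge\tau''\text{ for all }j. \tag{1.6}$$

**Step 5: one law for all candidates.** Choose continuous compactly supported functions $a_i:\mathbb R^n\to[0,1]$, independent of $\omega$, with $a_i(p_i(\lambda))=1$ whenever $i$ is good for $\lambda\in\Lambda$. We may require that $a_i(x)>0$ implies

$$|g_2(x)-L_i(x)|\ge\tau,\qquad|L_j(x)-L_i(x)|\ge\tau\quad(j\ne i). \tag{1.7}$$

For $x\notin\Sigma(g_3)$ define

$$x^+(\lambda,\xi)=x-(Dg_3(x)^{-1}+\xi)(g_3(x)-\lambda),$$
$$w(u,\lambda)=1+\sum_{l,s}1_{Q_l}(u)\,\pi_s(u,\lambda)\,(h_{ls}(\omega^lu)-1),$$
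$$F_x(\xi)=\prod_{i=1}^m\Big(1+a_i(x)\big(w(x^+(L_i(x),\xi),L_i(x))-1\big)\Big).$$

Note that $F_x$ does not depend on $\lambda$. It is nonnegative, because

$$w(u,\lambda)\ge w^*(u,\lambda):=\sum_{l,s}1_{Q_l}(u)\,\pi_s(u,\lambda)\,h_{ls}(\omega^lu)\ge0 .$$

We use the following fact. Let $H_1,\dots,H_p$, $p\ge1$, be continuous periodic functions of mean zero, and let $l_1,\dots,l_p\ge1$ be distinct. Then

$$\int G(\xi)\prod_jH_j\big(\omega^{l_j}(c_j-\xi r_j)\big)\,d\xi\to0\qquad(\omega\to\infty). \tag{1.8}$$

The convergence is uniform for $c_j\in\mathbb R^n$, for $r_j$ in a compact subset of $\mathbb R^n\setminus\{0\}$, and for $G$ in a relatively compact subset of $L^1(\Xi)$. Indeed, by uniform approximation we may take the $H_j$ to be characters with frequencies $k_j\ne0$. The phase is then affine in $\xi$, with gradient proportional to $\sum_j\omega^{l_j}(k_jr_j^T+r_jk_j^T)$. The term with the largest $l_j$ dominates, and the Riemann–Lebesgue lemma applies.

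Now expand the product $F_x$. We have

$$|x^+(\lambda,\xi)-x^+(\lambda',\xi)|\ge|\lambda-\lambda'|/\kappa.$$

By (1.7), two candidates with $a_i(x)>0$ never land in the same cube $Q_l$. Hence every nonzero term except the constant $1$ has the form (1.8). Its amplitude $G$ is a product of continuous functions and indicators of cubes, evaluated at points $c-\xi r$, where $c$ and $r$ are bounded and $r$ stays away from zero. By the density bound of Step 1, such functions depend continuously in $L^1(\Xi)$ on their parameters. They therefore form a relatively compact family, although $Dg_3(x)$ depends on $\omega$. Uniformly in $x$ we obtain

$$\int F_x\,d\xi=1+o(1). \tag{1.9}$$

Let $x$ be $k$-regular, $k<N$, and write $x^+=x^+(\lambda,\xi)$. The sets $D_{k+1}$ are built from finitely many fixed sets and boundedly many balls. So the factor $1_{D_{k+1}}(x^+)$ can be included in the amplitudes. Further,

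$$1_{Z_2}(x^+)\le\sum_l1_{Q_l}(x^+)\,h_0(\omega^lx^+),$$

and by (1.6) the point $x^+$ shares its cube with no candidate. Split $h_0$ into its mean and a function of mean zero. Then (1.8) and Step 1 give

$$\int F_x\,1\{x^+\in D_{k+1}\cup Z_2\}\,d\xi\le3\varepsilon/N+o(1). \tag{1.10}$$

Finally, let $x=p_i(\lambda)$, with $i$ good, be an iterate of index less than $N$. Then $x^+\in X$, and the $i$-th factor of $F_x$ is $w(x^+,\lambda)\ge w^*(x^+,\lambda)$. Replace this factor by $w^*$ and expand again. By Step 3,

$$\int F_x\,1\{w^*(x^+,\lambda)>0\}\,d\xi\ge\int\sum_{l,s}1_{Q_l}(x^+)\pi_s(x^+,\lambda)\,d\xi-o(1)\ge1-\varepsilon-o(1). \tag{1.11}$$

All errors are uniform in $x$ and $\lambda\in\Lambda$.

**Step 6: the random iteration.** Take a continuous function $\vartheta:\mathbb R^n\to[0,1]$ that equals $\theta$ outside $Z_1\cup Z_2$, equals $1$ on the half cells of $Z_1$, equals $1/2$ on those of $Z_2$, and is at most $1/2$ outside $Z_1$. Define $\mu_x$ as follows.

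- With probability $\vartheta(x)$, make a *plain* step: $E=0$.
- Otherwise make a *steered* step: draw $\xi$ with density $F_x/\int F_x$ and put $E=(Dg_3(x)^{-1}+\xi)^{-1}-Dg_3(x)$.

By dominated convergence, $\mu_x$ is weakly continuous outside $\Sigma(g_3)$. Consider (1.3) for $g_3$. We have $D^2\psi_E(y)=E$ in all plain steps and, except with probability $\varepsilon$, in all of the first $N$ steps. So we compute with $E$ in place of $D^2\psi_E(y)$, and subtract $\varepsilon$ at the end.

Fix $\omega$ large. Then $x^0$ fails to be $0$-regular with probability at most $4\varepsilon/N$. By (1.9) and (1.10), the same bound holds for the loss of regularity in a steered step. At a regular point, a plain step has probability $\theta$. Let the first plain step start at $x^t$. With probability at least $1-6\varepsilon$,

$$T<t\le N-2\quad\text{and}\quad x^k\text{ is $k$-regular for all }k\le t.$$

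In particular, $x^0,\dots,x^T$ then avoid $Z=Z_1\cup Z_2\cup\Sigma(g)$.

In this case (1.6) gives $x^{t+1}=p_i(\lambda)$ with $i$ good. The next step is steered with probability at least $1/2$. If so, (1.9) and (1.11) give $w^*(x^{t+2},\lambda)>0$ with probability at least $1-2\varepsilon$. Then $x^{t+2}$ lies in a half cell of $Z_2$, and $Dg_3(x^{t+2})$ is winning at $(x^{t+2},\lambda)$. With probability $1/2$ the following step is plain. The remaining $K-1$ steps start in half cells of $Z_1$, so they are plain too. By (1.1),

$$(x^k,g_3(x^k)-\lambda)\in W_k\quad\text{for }k=t+2+K\le T':=N+K_0.$$

No earlier iterate lies in $\Sigma(g_3)$.

Thus the events in (b) and (c), without the margin $\rho$, have probabilities at least

$$1-7\varepsilon>1-\delta\qquad\text{and}\qquad\tfrac14(1-6\varepsilon)(1-2\varepsilon)-\varepsilon>\tfrac15 .$$

By Proposition 3(i) and compactness of $\Lambda$, the strict bounds persist with some margin $2\rho>0$. Apply Proposition 3(ii) with $\sigma=\min(\rho,d)$, and put $g'=g_3+\nabla\psi$. ∎

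**Theorem 1.** Let countably many attainable targets be given. There is $f\in\mathcal G_\kappa$ such that, for every $\lambda$ and almost every $x^0$, ALG N is well defined and each of the targets satisfies

$$(x^k,f(x^k)-\lambda)\in W_k\quad\text{for infinitely many }k.$$

*Proof.* Start with $f_0(x)=\kappa_0x$ and $T_1=1$. Obtain $f_j,Z_j,\rho_j$ and $T_{j+1}=T'$ from Proposition 4, applied to $f_{j-1}$ with $T=T_j$, $\Lambda=\{|\lambda|\le j\}$ and $\delta=\delta_j\le2^{-j}(2j)^{-n}$. As starting cubes use $[-j,j]^n$ and the first $j$ members of an enumeration of the dyadic cubes. Use each target at infinitely many stages. Write $x_j^k$ for the iterates of $f_j$.

After stage $j$, decrease $\rho_j$ so that $\rho_j\le\rho_{j-1}/2$, where $\rho_0=1$, and so that

$$\|Df_j(x)-Df_j(y)\|\le1/j\quad\text{if }|x-y|\le\rho_j<\operatorname{dist}(x,\Sigma(f_j)).$$

Then choose $\delta_{j+1}\le\rho_j/10$ so small that

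$$|x_{j+1}^k-x_j^k|\le\rho_j/(10\kappa) \tag{1.12}$$

under the following conditions: $|\lambda|\le j$, $x^0\in[-j,j]^n$, $k\le T_{j+1}$, and for all $i<k$ both $\operatorname{dist}(x_j^i,\Sigma(f_j))>\rho_j$ and $x_{j+1}^i\notin Z_{j+1}$. Such a choice is possible by uniform continuity over finitely many steps. Indeed, by (a), the values and derivatives used by the new sequence differ from those of $f_j$ by at most $\delta_{j+1}$.

The $f_j$ converge uniformly to some $f\in\mathcal G_\kappa$. Fix any $\lambda$. By the Borel–Cantelli lemma, almost every $x^0$ belongs to the event (b) at all large stages. For such an $x^0$, (1.12) shows that $x_j^k$ converges to a point $x^k$, with

$$|x^k-x_j^k|\le\rho_j/(5\kappa)\qquad(j\text{ large},\ k\le T_j). \tag{1.13}$$

Hence $x^k\notin Z_j$ for all large $j$. For these $j$, the map $f_j$ is differentiable at $x^k$, and (a) gives

$$|(f-f_j)(y)-(f-f_j)(x^k)|\le2^{-j}|y-x^k|\quad\text{for all }y.$$

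So $f$ is Fréchet differentiable at $x^k$, with

$$Df(x^k)=\lim_jDf_j(x^k)=\lim_jDf_j(x_j^k).$$

Passing to the limit in the recursion shows that $(x^k)$ is the sequence of ALG N for $f$.

Suppose that (c) also occurs at a large stage $j$, with index $k\in(T_j,T_{j+1}]$. Then (1.12) applies to this $k$ from stage $j$ on, so (1.13) holds for it as well. Since $|f-f_j|\le\rho_j/5$, we obtain $(x^k,f(x^k)-\lambda)\in W_k$.

Fix a target, and consider the set of $x^0$ for which (c) occurs at infinitely many of its stages. By Fatou's lemma, applied to the complements, this set fills at least one fifth of every dyadic cube. By Lebesgue's density theorem, its complement is a null set. ∎

## 2. Special targets

Fix $0<q<q'<q_n(\kappa)$. We consider

$$W_k=\{(x,r):|r|>q^k\} \tag{2.1}$$

and, for nonempty open $V\subset\mathbb R^n$,

$$W_k=V\times\mathbb R^n. \tag{2.2}$$

Write $z=g^{-1}(\lambda)$. For (2.1) to be attainable, it suffices that every $x\ne z$ starts an infinite $\beta$-path with $|u^k-z|\ge c\,(q')^k$ for some $c>0$.

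For $n\ge2$ and $r=g(x)-\lambda\ne0$, we have

$$\Omega(x,\lambda)=\text{the open ball with diameter }\Big[x-\frac r{1+\beta},\ x-\frac r{\kappa-\beta}\Big]. \tag{2.3}$$

Indeed, the points $x-Hr$, where $H\in S$ has spectrum in $(\frac1{\kappa-\beta},\frac1{1+\beta})$, fill exactly this ball. To see this, add scaled reflections to the central multiple of $I$. The further condition $\|H^{-1}\|>\kappa-\alpha+\beta$ can be met without changing $Hr$, by subtracting from $H$ a suitable multiple of the projection onto $r^\perp$.

### 2.1. The case $n\ge2$, $\kappa>2$

**Proposition 5.** Let $\kappa-\alpha>2$. If $\gamma$ and $\beta_0$ are small enough, then for all $g\in\mathcal F$ and all $\lambda$, any point $x\ne z$ can be joined to any point $y\ne z$ by a $\beta_0$-path.

*Proof.* First consider $g(x)=Ax$ with $A\in\overline U$, and $\lambda=0$. Use the balls (2.3) with $\beta=0$, and denote them by $\Omega(x)$. Let $Av=av$, where $|v|=1$ and $a=\|A\|>2$.

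The closure of $\Omega(x)$ contains $0$, since $\langle(I-A)x,(I-A/\kappa)x\rangle\le0$. The centre $c$ of this ball satisfies

$$\langle c,v\rangle=\big(1-\tfrac a2(1+1/\kappa)\big)\langle x,v\rangle .$$

After at most one step we may assume $\langle x,v\rangle\ne0$. Then $\langle c,v\rangle v$ is nonzero and closer to $c$ than $0$ is. So it lies in $\Omega(x)$.

The set $\Omega(tv)$ contains the open ball with diameter $[0,-(a-1)tv]$. As $a-1>1$, we can reach all nonzero multiples of $v$, and from them all $y$ with $\langle y,v\rangle\ne0$. For any other $y\ne0$, choose $h\in(1/\kappa,1)$ with $I-hA$ invertible. Then $y\in\Omega(u)$ for all $u$ near $(I-hA)^{-1}y$, and some of these $u$ have already been reached.

In the general case, by concatenation, it suffices to treat $\frac12\le|y-z|/|x-z|\le2$. Suppose there are counterexamples with $\gamma,\beta_0\to0$. Translate and rescale them so that $z=\lambda=0$ and $|x|=1$. The mean oscillations of the derivatives tend to zero. So, along a subsequence, the derivatives converge in $L^1_{\rm loc}$ to a constant $A\in\overline U$, the maps converge locally uniformly to $A$, and $x,y$ converge to nonzero points. Join these limits by a path for $A$. Since the balls (2.3) converge, the same intermediate points give paths for the late members of the subsequence. This is a contradiction. ∎

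Thus all targets (2.2) are attainable. For (2.1) we may assume $q'>1$. Take $\alpha$ and $\beta_0$ so small that

$$h=(1+q')/\kappa_0\in\Big(\frac1{\kappa-\beta_0},\frac1{1+\beta_0}\Big).$$

By Proposition 5, first move far into the region where $g(x)=\kappa_0x$. There the steps $x\mapsto x-hr$ are allowed by (2.3), and each multiplies the residual by $-q'$. So (2.1) is attainable.

### 2.2. The case $n\ge2$, $\kappa\le2$

Here $q'<1$. Take $\gamma=1$, and choose $\alpha,\beta_0$ with $(\kappa-\alpha)/(1+\beta_0)>1+q'$. Let $g\in\mathcal F_\beta$ with $\beta\le\beta_0$. The matrix $\bar A$ in (0.1) can be taken with spectrum in $(1+\beta,\kappa-\beta)$. Hence the open set $\Omega(x,\lambda)$ contains $z$. One step therefore leads to $z+tv$, where $t\ne0$ is as small as we like and $v$ is a unit eigenvector of $Dg(z)$ for $a=\|Dg(z)\|$.

As $t\to0$, the balls $t^{-1}(\Omega(z+tv,\lambda)-z)$ converge to the ball with diameter

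$$\Big[\Big(1-\frac a{1+\beta}\Big)v,\ \Big(1-\frac a{\kappa-\beta}\Big)v\Big].$$

Its interior contains $-q'v$. So the points $z+(-q')^ktv$ form a path for small $t$, and (2.1) is attainable.

### 2.3. Real functions

Take $\beta_0=\alpha/4$, and use only the slopes $B_1=1+\alpha/2$ and $B_2=\kappa-\alpha/2$. A step multiplies $x-z$ by $1-\sigma/B_i$, where $\sigma=(g(x)-\lambda)/(x-z)$.

Both one-sided derivatives of $g$ at $z$ lie in $U$. Hence $\sigma\in U$ when $0<|x-z|<\rho$, for some $\rho>0$. In this range, use $B_2$ if $\sigma<1+\alpha$, and $B_1$ if $\sigma>\kappa-\alpha$. The modulus of the multiplier is then at least

$$\min\Big\{1-\frac{1+\alpha}{B_2},\ \frac{\kappa-\alpha}{B_1}-1\Big\}.$$

This tends to $1-1/\kappa$ as $\alpha\to0$, so it exceeds $q'$ for small $\alpha$.

For $|x-z|\ge\rho$, one of the two multipliers has modulus at least $c=(1/B_1-1/B_2)/2$, and we use that one. The resulting path satisfies

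$$|u^k-z|\ge\min(|u^0-z|,c\rho)\,(q')^k.$$

So (2.1) is attainable.

### 2.4. The examples and their optimality

**Theorem 2.** Let $n\ge1$ and $\kappa>1$.

(i) For each $0<q<q_n(\kappa)$ there is $f\in\mathcal G_\kappa$ such that, for every $\lambda\in\mathbb R^n$ and almost every $x^0$, ALG N is well defined and $R(\lambda,x^0)\ge q$. If $n\ge2$ and $\kappa>2$, one can require in addition that the iterates are dense in $\mathbb R^n$.

(ii) For every $f\in\mathcal G_\kappa$ and every $\lambda$, a Newton step with any $A\in\partial f(x^k)$ satisfies

$$|x^{k+1}-z|\le(\kappa-1)|x^k-z|.$$

If $n=1$, every interval contains a set of $\lambda$ of positive measure for which the factor $\kappa-1$ can be replaced by $1-1/\kappa$ near $z$.

*Proof.* (i) Choose $\alpha$ and $\gamma$ as in 2.1–2.3, and apply Theorem 1 to the target (2.1). In the case of 2.1, add the targets (2.2) for a countable base of open sets.

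(ii) By (0.1), $x^{k+1}-z=A^{-1}(A-\bar A)(x^k-z)$. Here $\|A^{-1}\|\le1$ and $\|A-\bar A\|\le\kappa-1$.

Now let $n=1$, let $J$ be an open interval, and put $m=\operatorname{ess\,inf}_Jf'$. The points $z\in J$ at which $f'(z)$ exists and is less than $(2-1/\kappa)m$ form a set of positive measure. So do their images $\lambda$. For $x^k\neq z$ near such a point, the difference quotient $\sigma$ lies in $[m,(2-1/\kappa)m]$, and $A\in[m,\kappa]$. Thus $|1-\sigma/A|\le1-1/\kappa$. ∎

Part (i) gives the existence statements in I and II, and part (ii) gives the impossibility statements.

## 3. Some remarks on the scope

### 3.1. Differentiability

In Kummer's example the function is continuously differentiable near all iterates. This feature cannot be kept when every right-hand side is bad. If $\partial f(x)$ is a singleton at some point, then case II of Kummer (1988) gives local superlinear convergence for $\lambda=f(x)$. So the maps of Theorem 2(i) have no such point.

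For the same reason they cannot be differentiable everywhere. An everywhere existing derivative is of Baire class one and has points of continuity, and there $\partial f$ is a singleton. By Rademacher's theorem, however, $Df(z)$ does exist for almost every $\lambda$, as it does in Kummer's example.

### 3.2. What is not claimed

The results concern full Newton steps in exact arithmetic. The proof uses that a full step from an affine piece forgets its starting point, and it says nothing about damped or randomly perturbed iterations. The lower bound on the error is obtained for infinitely many $k$, which is what the factor $R$ measures. Whether the supremum $q_n(\kappa)$ is itself attained by a single map is left open.
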